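\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\begin{document}

\begin{center}
{\Large\textbf{Rate-optimal estimation of the tail index and the second-order parameter of claim sizes under random truncation of the reporting delays}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent A heavy-tailed claim size is recorded only when its reporting delay, on which it may depend arbitrarily, escapes an independent random right-truncation. We assume that the tail of the size is a sum of a given number $d$ of powers and a nonzero regularly varying remainder of lower index. For $d=1$ this is the second-order condition with a negative parameter. We also assume that the probability of being recorded has some finite negative moment. We estimate the tail index and, for $d\geq2$, the second-order parameter, by means of a threshold rule that makes no use of the noise level. When the size has a density of Pareto order, the estimators attain the minimax rate over all dependence structures, with no logarithmic loss. If moreover the delay is stochastically increasing in the size, they attain the local minimax rate of the actual dependence structure. For power-tailed delay and truncation variables with indices $\gamma_1$ and $\gamma_2$, the minimax exponent has a phase transition at $\gamma_1=\gamma_2$. Finally, for $d=1$, we show that adaptation costs a power of the sample size when the remainder is merely bounded by a power.\medskip

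\noindent\textbf{Keywords:} Bias-reduction; Minimax rate; Product-limit estimator; Random truncation; Second-order parameter; Threshold selection.\medskip

\noindent\textbf{AMS 2020 Subject Classification:} 62C20, 62G32, 62N01, 62P05.

\section{\textbf{Introduction}}

\noindent Let $(\X_i,\Y_i,\Z_i)$, $1\leq i\leq N$, be independent copies of a triple $(\X,\Y,\Z)$ of positive random variables (rv's) with distribution functions (df's) $\F$, $\G$ and $\HH$. We take $\F$ continuous and $\Y$ independent of the pair $(\X,\Z)$, whose law is denoted by $P$. The $i$th triple is recorded if and only if $\X_i\leq\Y_i$. We write $(X_i,Y_i,Z_i)$, $1\leq i\leq n$, for the recorded triples. The target is the tail $\ov\HH:=1-\HH$, and $N$, $P$ and $\G$ are unknown.

The case $\Z=\X$ is the usual model of random right-truncation. The general case is the one met with incurred but not reported claims (Herbst, 1999). There $\Z$ is the size of a claim, $\X$ its reporting delay and $\Y$ the time elapsed since it occurred. The delay is truncated, and the size is affected through a dependence about which little is known.

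For an integer $d\geq1$, we say that $\HH$ satisfies condition $(\mathcal C_d)$ if
\begin{equation}\label{Cd}
\ov\HH(z)=\sum_{i=1}^d c_iz^{-\alpha_i}+R(z),\qquad 0<\alpha_1<\dots<\alpha_d<\alpha_*,\quad c_i\neq0,
\end{equation}
where $R$ has a constant sign near infinity and $|R|$ is regularly varying with index $-\alpha_*$. The tail index is $\gamma=1/\alpha_1$. Condition $(\mathcal C_1)$ is the second-order condition of regular variation with parameter $\rho=1-\alpha_*/\alpha_1<0$ (see Hua and Joe, 2011). Condition $(\mathcal C_2)$ is a third-order condition, written for $\ov\HH$ instead of the quantile function, and for $d\geq2$ we have $\rho=1-\alpha_2/\alpha_1$. The Burr, Fr\'echet and absolute Student models satisfy $(\mathcal C_d)$ for every $d$.

A claim with delay $x$ is recorded with probability $\pi(x):=\PP(\Y\geq x)$. With
\[
g(s):=\PP\big(\ov\F(\Y)<s\big),\qquad 0<s<1,
\]
we have $\pi(\X)=g(\ov\F(\X))$ almost surely, so $g$ is the quantile function of $\pi(\X)$. Our only assumption on the truncation is that, for some unknown $D\geq1$,
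\begin{equation}\label{overlap}
\PP\big(\pi(\X)\leq y\big)\leq Dy^{1/D},\qquad 0\leq y\leq1.
\end{equation}
It says that $\pi(\X)$ has a finite negative moment, and it implies $g(s)\geq(s/D)^D$. If $\ov\F$ and $\ov\G$ are regularly varying with indices $-1/\gamma_1$ and $-1/\gamma_2$, then $g$ is regularly varying at zero with index $\theta=\gamma_1/\gamma_2$. Hence \eqref{overlap} holds for all $\gamma_1,\gamma_2>0$.

To our knowledge, tail index estimation under random truncation has been studied only for $\Z=\X$. Gardes and Stupfler (2015) combined two Hill estimators. Worms and Worms (2016) and Benchaira et al.\ (2016) used product-limit integrals, and Mancer et al.\ (2021) added a parametric model for $\G$. Haouas et al.\ (2016), whose paper is our starting point, estimated the second-order parameter and used it to reduce the bias. The last four papers require $\gamma_1<\gamma_2$. Apart from the boundary case, this is the condition $\int d\F/\ov\G<\infty$ of Woodroofe (1985). Their thresholds are subject to conditions involving the unknown bias, and they give no lower bounds.

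For complete data, the best rate for $\gamma$ goes back to Hall and Welsh (1984). Adaptive thresholds were given by Hall and Welsh (1985) and Drees and Kaufmann (1998) under second-order expansions. Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer et al.\ (2025) assume only a bound on the bias, and lose a power of $\log\log n$. Zhou (2026) treats expansions with several powers, with a threshold tied to a known bound on the exponent of the remainder. All these procedures rely on knowing the order of the stochastic error at each threshold. In the present model that order is unknown. It depends on the copula of $(\X,\Z)$, and it includes the mass of claims which are so unlikely to be recorded that they leave no trace in the sample.\medskip

\noindent The purpose of this paper is to find the best rates for $\gamma$ and $\rho$ in this model and to attain them with a data-driven threshold. The idea is that a regularly varying remainder decreases geometrically along a geometric grid. One may therefore raise the threshold for as long as this decrease is seen, without knowing what will interrupt it.

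We start from the estimator of Lynden-Bell (1971) and the corresponding weighted empirical measure (see G\"urler, 1996),
\[
\F_n(x):=\prod_{i:X_i>x}\Big(1-\frac1{nC_n(X_i)}\Big),\qquad
\HH_n(B):=\sum_{i=1}^n\frac{\F_n(X_i)}{nC_n(X_i)}\ind(Z_i\in B),
\]
where $C_n(x):=n^{-1}\sum_{i=1}^n\ind(X_i\leq x\leq Y_i)$. For $B_j:=(e^j,e^{j+1}]$, put $p_j:=\HH(B_j)$ and $\wh p_j:=\HH_n(B_j)$. We call the level $j$ \emph{admissible} if the system
\begin{equation}\label{fit}
\wh p_{j+l}=\sum_{i=1}^d\wh w_{i,j}\,\wh\mu_{i,j}^{\,l},\qquad l=0,\dots,2d-1,
\end{equation}
has a solution with $\wh\mu_{1,j}>\dots>\wh\mu_{d,j}>0$ and all $\wh w_{i,j}\neq0$. Such a solution is unique (Lemma \ref{prony}) and is computed by Prony's classical method. Its error in predicting the next block is
\[
\tau_j:=\wh p_{j+2d}-\sum_{i=1}^d\wh w_{i,j}\,\wh\mu_{i,j}^{\,2d}.
\]
Let $m=m_n$ be any nondecreasing sequence of integers with $m_n\to\infty$ and $m_n=o(\log n)$. We set $q:=\frac12(\wh\mu_{d,m}+|\tau_{m+1}/\tau_m|)$ and
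\begin{equation}\label{rule}
\wh\jmath:=\min\big\{j\geq m:\ j+1\text{ is not admissible, or }|\tau_{j+1}|>q|\tau_j|\big\}.
\end{equation}
This level is finite because $\wh p_j=0$ for large $j$. Our estimators are
\begin{equation}\label{est}
\wh\alpha_i:=-\log\wh\mu_{i,\wh\jmath},\qquad \wh\gamma:=1/\wh\alpha_1,\qquad \wh\rho:=1-\wh\alpha_2/\wh\alpha_1\quad(\text{if }d\geq2),
\end{equation}
with arbitrary values when they are undefined. For $d=1$, we simply have $\wh\mu_{1,j}=\wh p_{j+1}/\wh p_j$ and $\tau_j=\wh p_{j+2}-\wh p_{j+1}^{\,2}/\wh p_j$, and the ratio $\tau_{m+1}/\tau_m$ is a pilot estimate of $e^{(\rho-1)/\gamma}$. For $d=2$, $\wh\gamma$ is a bias-reduced estimator, and one threshold serves both $\wh\gamma$ and $\wh\rho$.

Several ingredients have precedents. Stopping when successive corrections cease to decrease is a device of numerical differentiation (Stepleman and Winarsky, 1979). Rules that ignore the noise level include the threshold heuristic of Reiss and Thomas (2007) and the quasi-optimality principle for inverse problems. The latter fails in the worst case (Bakushinskii, 1984) but works under a suitable model for the signal and the noise (Bauer and Rei\ss, 2008). That small selection probabilities slow down weighted averages is known from Khan and Tamer (2010) and Ma and Wang (2020). Our lower bounds alter an exponent beyond a threshold, as in Hall and Welsh (1984), and then spread the alteration over the least visible delays. Their local form follows the two-point criterion of Cai and Low (2015). Our impossibility result has an analogue for contaminated densities in Liu and Gao (2019).

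Section \ref{main} states the main results. In Section \ref{rates} we compute the rates for several dependence structures. Section \ref{proofs} contains the proofs, which rest on two lemmas established in the Appendix.

\section{\textbf{Main results}}\label{main}

\noindent Fix a df $\HH_0$ satisfying $(\mathcal C_d)$, with parameters $c_i^0,\alpha_i^0$ and remainder $R$, and write $R_j:=R(e^j)$. Throughout, $\eta>0$ is any sufficiently small number and $j_0$ is then any sufficiently large integer, both in terms of $\HH_0$ only. The estimators use neither of them. Let $\mathcal H$ be the set of df's $\HH$ such that
\begin{equation}\label{class}
\Big|\ov\HH(z)-\sum_{i=1}^dc_iz^{-\alpha_i}-R(z)\Big|\leq\eta|R(z)|,\qquad z\geq e^{j_0},
\end{equation}
for some $c_i,\alpha_i$ within $\eta$ of $c_i^0,\alpha_i^0$. These parameters are determined by $\HH$. Let $\mathcal P_D$ be the set of pairs $(P,\G)$ for which $\F$ is continuous, $\HH\in\mathcal H$ and \eqref{overlap} holds.

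Our first result is deterministic.

\begin{theorem}\label{T1}
There is a constant $C$, depending only on $\HH_0$, with the following property. Let $\HH\in\mathcal H$, let $J\geq m\geq j_0$ be integers, and let $(\wh p_j)$ be any real sequence that vanishes for large $j$. Suppose that, for some $\Xi>0$,
\begin{equation}\label{close}
|\wh p_j/\Xi-p_j|\leq\eta|R_j|,\qquad m\leq j\leq J+2d+1.
\end{equation}
Then the numbers defined by \eqref{fit}--\eqref{est} satisfy $|\wh\alpha_i-\alpha_i|\leq Ce^{\alpha_iJ}|R_J|$ for $1\leq i\leq d$.
\end{theorem}

The rule does not know $J$, and the errors beyond level $J+2d+1$ are arbitrary. The theorem therefore applies to estimators of $\HH$ from any sampling scheme.

To describe the errors in the truncation model, for a Borel set $B$ with $\HH(B)>0$ and for $0<u\leq1$, let $a_N(B)$ and $\omega_N(u)$ be the respective unique positive roots of
\begin{equation}\label{mod}
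a=\E\Big[\frac{\ind(\Z\in B)}{1+Na\,\pi(\X)}\Big]\qquad\text{and}\qquad \omega=\int_0^u\frac{ds}{1+N\omega\,g(s)}.
\end{equation}
The first depends on the joint law of $(\X,\Z)$, the second only on $\F$ and $\G$. We define
\[
J_N:=\min\Big\{J\geq j_0:\max_{j_0\leq j\leq J}\frac{a_N(B_j)}{p_j}>\frac{|R_J|}{p_J}\Big\},\qquad
J_N^*:=\min\big\{J\geq j_0:\omega_N(p_J)>|R_J|\big\},
\]
and the rates
\[
\varepsilon_{N,i}:=e^{\alpha_iJ_N}|R_{J_N}|,\qquad \varepsilon^*_{N,i}:=e^{\alpha_iJ^*_N}|R_{J^*_N}|.
\]
Inside a probability, $\alpha_i$ and these rates are always those of the law that generates the data.

\begin{theorem}\label{T2}
For every $D\geq1$ and $1\leq i\leq d$, we have $\varepsilon_{N,i}\leq\varepsilon_{N,i}^*$ on $\mathcal P_D$ and
\[
\lim_{A\to\infty}\limsup_{N\to\infty}\sup_{\mathcal P_D}\PP\big(|\wh\alpha_i-\alpha_i|>A\varepsilon_{N,i}\big)=0.
\]
In particular, uniformly over $\mathcal P_D$, $\wh\gamma-\gamma=O_\PP(\varepsilon_{N,1})$ and, if $d\geq2$, $\wh\rho-\rho=O_\PP(\varepsilon_{N,2})$.
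\end{theorem}

\begin{theorem}\label{T3}
Assume that $\HH_0$ has near infinity a density $h$ such that $z^{1+\alpha_1^0}h(z)$ is bounded away from zero. Fix $i\leq d$ and $(P_0,\G)\in\mathcal P_D$, where $P_0$ has marginals $\F$ and $\HH_0$. There is $c>0$ such that the following hold for all large $N$. The infima are over all estimators, including those that use $N$, $\G$ and $P_0$.

$(i)$ With the supremum over all laws $P$ having first marginal $\F$ and second marginal in $\mathcal H$,
\[
\inf_{\widetilde\alpha}\sup_P\PP\big(|\widetilde\alpha-\alpha_i|\geq c\,\varepsilon^*_{N,i}\big)\geq1/4.
\]

$(ii)$ Suppose that, under $P_0$, the law of $\X$ given $\Z=z$ is stochastically nondecreasing in $z$. Then there is a law $P_N\ll P_0$, with $(P_N,\G)\in\mathcal P_{2D}$ and with the same $J_N$ as $P_0$, such that
\[
\inf_{\widetilde\alpha}\max_{P\in\{P_0,P_N\}}\PP\big(|\widetilde\alpha-\alpha_i|\geq c\,\varepsilon_{N,i}\big)\geq1/4.
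\]
The same bounds hold for estimating $\gamma$, with $i=1$, and for estimating $\rho$, with $i=2\leq d$.
\end{theorem}

Thus $\varepsilon^*_{N,i}$ is the minimax rate over all dependence structures, and knowing $N$, $\F$ and $\G$ would not improve it. When larger claims tend to be reported later, the same estimators also achieve whatever faster rate the actual dependence allows. Since $P_N\ll P_0$, assertion $(ii)$ stays within the model $\Z=\X$ if $P_0$ belongs to it.

The rule \eqref{rule} exploits the presence of the remainder, and an exact Pareto tail is not covered by Theorem \ref{T2}. The next result shows that an upper bound on the remainder would not be enough for any method. For $r>0$ and $\theta\geq0$, let $\mathcal E(r,\theta)$ be the set of pairs $(P,\G)$ with $\F$ continuous, $g(s)\geq s^\theta/4$ on $(0,1)$ and, for some $c,\alpha\in[1/2,2]$,
\begin{equation}\label{hall}
|\ov\HH(z)-cz^{-\alpha}|\leq z^{-\alpha(1+r)},\qquad z\geq1.
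\end{equation}
Put $\delta_N(r,\theta):=N^{-r/(1+\theta+r\max(2,1+\theta))}$. Estimators may again use $N$.

\begin{theorem}\label{T4}
$(i)$ For $\theta\neq1$, there is an estimator of $\alpha$, depending on $r$ and $\theta$, whose error is $O_\PP(\delta_N(r,\theta))$ uniformly over $\mathcal E(r,\theta)$.

$(ii)$ Let $0<r<r'$ and $\theta>1$. There is $c>0$ such that, for all large $N$,
\[
\inf_{\widetilde\alpha}\ \sup_{\mathcal E(r',\theta)\cup\mathcal E(r,0)}\PP\big(|\widetilde\alpha-\alpha|\geq c\,\delta_N(r,\theta)\big)\geq1/4.
\]
\end{theorem}

The rate $\delta_N(r,\theta)$ exceeds both $\delta_N(r',\theta)$ and $\delta_N(r,0)$ by a power of $N$. For complete data, replacing the second-order condition by a bound costs only an iterated logarithm (Carpentier and Kim, 2015). Here it costs a power of the sample size.

\section{\textbf{Explicit rates}}\label{rates}

\noindent Our results concern rates, not constants or limit laws, so we illustrate them by computing exponents rather than by simulation. Let $\HH=\HH_0$, $|R(z)|\asymp z^{-\alpha_*}$ and $g(s)\asymp s^\theta$ with $\theta>0$. For Burr or Fr\'echet df's $\F$ and $\G$, the last relation holds with $\theta=\gamma_1/\gamma_2$. Put $r_i:=(\alpha_*-\alpha_i)/\alpha_1$ and $r:=r_1$. Then $|R_j|/p_j\asymp p_j^{r}$ and $e^{\alpha_ij}|R_j|\asymp p_j^{r_i}$.

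Suppose that, for some $\theta_1,\theta_2\geq0$, uniformly in $y>0$ and $j\geq j_0$,
\begin{equation}\label{profile}
\E\Big[\frac1{1+y\pi(\X)}\,\Big|\,\Z\in B_j\Big]\asymp I\big(yp_j^{\theta_1}\big),\qquad I(y):=\int_0^1\frac{dx}{1+yx^{\theta_2}}.
\end{equation}
For large $y$, $I(y)$ is of order $y^{-1}$, $y^{-1}\log y$ or $y^{-1/\theta_2}$, according as $\theta_2<1$, $\theta_2=1$ or $\theta_2>1$. By \eqref{mod}, $\sigma_j:=a_N(B_j)/p_j$ satisfies $\sigma_j\asymp I(n_j\sigma_j)$, where $n_j:=Np_j^{1+\theta_1}$. Hence $\sigma_j\asymp1$ for $n_j\leq2$, while for $n_j>2$
\begin{equation}\label{sigma}
\sigma_j\asymp n_j^{-1/\max(2,1+\theta_2)}\quad(\theta_2\neq1),\qquad \sigma_j\asymp(n_j^{-1}\log n_j)^{1/2}\quad(\theta_2=1).
\end{equation}
Equating $\sigma_j$ with $p_j^r$ gives
\begin{equation}\label{rate}
\varepsilon_{N,i}\asymp N^{-r_i/\Lambda},\qquad \Lambda:=1+\theta_1+r\max(2,1+\theta_2),
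\end{equation}
with $N/\log N$ in place of $N$ when $\theta_2=1$. Likewise, $\sigma=\omega_N(u)/u$ solves
\begin{equation}\label{omega}
\sigma=\int_0^1\frac{dx}{1+Nu\sigma\,g(ux)}.
\end{equation}
So \eqref{sigma} holds for $\omega_N(p_j)/p_j$, and \eqref{rate} for $\varepsilon^*_{N,i}$, with $\theta_1=\theta_2=\theta$.

We check \eqref{profile} in three cases, all of which have the monotonicity required in Theorem \ref{T3}$(ii)$. Under independence it is immediate. If $\Z=\X$, then $\pi(\X)\asymp p_j^\theta$ on $\{\Z\in B_j\}$. For the survival Clayton copula with parameter $\beta>0$, and $v\leq1/2$,
\[
\PP\big(\ov\F(\X)\leq s\mid\ov\HH(\Z)=v\big)=\big(1-v^\beta+(v/s)^\beta\big)^{-1-1/\beta}\asymp\min(1,s/v)^{1+\beta},
\]
and \eqref{profile} follows on integrating by parts. Table \ref{tab} collects the results.

\begin{table}[ht]\centering
\begin{tabular}{lcclc}\hline
Dependence & $\theta_1$ & $\theta_2$ & $\Lambda$ & Example\\\hline\hline
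Independence & $0$ & $\theta$ & $1+r\max(2,1+\theta)$ & $2/9$\\
$\Z=\X$ & $\theta$ & $0$ & $1+\theta+2r$ & $1/4$\\
Survival Clayton & $\theta$ & $\theta/(1+\beta)$ & $1+\theta+r\max(2,1+\theta/(1+\beta))$ & $1/5$\\
Arbitrary (minimax) & $\theta$ & $\theta$ & $1+\theta+r\max(2,1+\theta)$ & $1/6$\\\hline
\end{tabular}\medskip
\caption{The rate for $\alpha_i$ is $N^{-r_i/\Lambda}$ when $\theta_2\neq1$. The last column is the exponent for $\gamma$ when $\HH$ is Burr with $\rho=-1$, $d=2$, $\theta=3$ and $\beta=1/2$. The exponent for $\rho$ is then half as large.}\label{tab}
\end{table}

The table explains the role of the condition $\gamma_1<\gamma_2$. In the model $\Z=\X$ it is not needed, and the rate has the same form for all $\theta$. For a dependent claim size it marks a real transition. When $\theta<1$, no dependence structure is harder than $\Z=\X$. At $\theta=1$ the minimax rate loses a logarithmic factor, and for $\theta>1$ it loses a power of $N$. In the latter case, weak tail dependence is nearly the worst possible, since the Clayton exponent tends to the minimax one as $\beta\downarrow0$.

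\section{\textbf{Proofs}}\label{proofs}

\noindent We put $\mu_i:=e^{-\alpha_i}$, $\mu_i^0:=e^{-\alpha_i^0}$, $\nu:=e^{-\alpha_*}$ and $w_{i,j}:=c_i(1-\mu_i)\mu_i^j$. By \eqref{class},
\begin{equation}\label{pj}
\Big|p_j-\sum_{i=1}^dw_{i,j}-(R_j-R_{j+1})\Big|\leq\eta\big(|R_j|+|R_{j+1}|\big),\qquad j\geq j_0.
\end{equation}
Given a small $\eta$, regular variation and Potter's inequalities allow us to take $j_0$ so large that, for all $\HH\in\mathcal H$, $j\geq j_0$ and $t\geq z\geq e^{j_0}$,
\begin{gather}
|R_{j+1}/R_j-\nu|\leq\eta,\qquad|p_j/w_{1,j}-1|\leq\eta,\qquad|R_j|\leq\eta\min_i|w_{i,j}|,\label{basic}\\
|R(t)|\leq2(z/t)^{(\alpha_d^0+\alpha_*)/2}|R(z)|.\label{potter}
\end{gather}
In particular, the sequences $p_j$, $|R_j|/p_j$ and $e^{\alpha_ij}|R_j|$ decrease geometrically: their successive ratios lie in a fixed compact subinterval of $(0,1)$.

\subsection{\textbf{Proof of Theorem \ref{T1}}}

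The estimators do not change when all $\wh p_j$ are multiplied by a positive constant, so we take $\Xi=1$. In this proof, $C$ and the constants in $O(\cdot)$ depend only on $\HH_0$ and not on $\eta$. Let $6\Delta$ be the smallest gap between the numbers $1>\mu_1^0>\dots>\mu_d^0>\nu$, and let $\mathcal K:=\{\mu:\max_i|\mu_i-\mu_i^0|\leq\Delta/2\}$.

We first show that the rule does not stop early. Let $m\leq j\leq J+1$. By \eqref{close}, \eqref{pj} and \eqref{basic},
\[
\wh p_{j+l}=\sum_{i=1}^dw_{i,j}\mu_i^l+\xi_l,\qquad \xi_l=R_j\big\{(1-\nu)\nu^l+O(\eta)\big\},\qquad0\leq l\leq2d.
\]
Since $|R_j|\leq\eta\min_i|w_{i,j}|$, Lemma \ref{prony} applies. It shows that $j$ is admissible and that
\begin{equation}\label{step1}
|\wh w_{i,j}-w_{i,j}|+|w_{i,j}||\wh\mu_{i,j}-\mu_i|\leq C|R_j|.
\end{equation}
Thus $\wh\mu_{i,j}=\mu_i^0+O(\eta)$, and identity \eqref{defect} gives
\begin{equation}\label{tau}
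\tau_j=R_j\Big\{(1-\nu)\prod_{i=1}^d(\nu-\mu_i^0)^2+O(\eta)\Big\}.
\end{equation}
The leading constant is not zero. Hence $|\tau_{j+1}/\tau_j|=\nu+O(\eta)$ for $m\leq j\leq J$, and $q=(\mu_d^0+\nu)/2+O(\eta)$. For small $\eta$ we conclude that $\wh\jmath>J$ and $q\leq\mu_d^0-2\Delta$.

Next we show that stopping late does no harm. Put
\[
x_{i,j}:=|\tau_j|/|\wh w_{i,j}|\quad(J\leq j\leq\wh\jmath),\qquad\zeta:=(\mu_d^0-2\Delta)/(\mu_d^0-\Delta)<1.
\]
By \eqref{step1} and \eqref{tau}, $x_{i,J}\leq C|R_J|/|w_{i,J}|=O(\eta)$. We prove by induction that, for $J\leq j\leq\wh\jmath$,
\begin{equation}\label{induct}
(\wh\mu_{i,j})_{i\leq d}\in\mathcal K\qquad\text{and}\qquad x_{i,j}\leq\zeta^{j-J}x_{i,J},\quad1\leq i\leq d.
\end{equation}
This is true for $j=J$. Assume it up to some $j<\wh\jmath$. By the definition of $\tau_j$,
\[
\wh p_{j+1+l}=\sum_{i=1}^d(\wh w_{i,j}\wh\mu_{i,j})\,\wh\mu_{i,j}^{\,l}+\tau_j\ind(l=2d-1),\qquad0\leq l\leq2d-1.
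\]
We apply Lemma \ref{prony} around this fitted sum, which is allowed because $\max_ix_{i,j}=O(\eta)$. It yields
\[
|\wh\mu_{i,j+1}-\wh\mu_{i,j}|\leq Cx_{i,j},\qquad
|\wh w_{i,j+1}|\geq(\wh\mu_{i,j}-Cx_{i,j})|\wh w_{i,j}|\geq(\mu_d^0-\Delta)|\wh w_{i,j}|.
\]
Since $j<\wh\jmath$, we have $|\tau_{j+1}|\leq q|\tau_j|$, and so $x_{i,j+1}\leq\zeta x_{i,j}$. Summing the displacements gives
\[
|\wh\mu_{i,j+1}-\wh\mu_{i,J}|\leq Cx_{i,J}/(1-\zeta)=O(\eta),
\]
so the new vector lies in $\mathcal K$. This proves \eqref{induct}. The last display at $j+1=\wh\jmath$, together with \eqref{step1}, gives $|\wh\mu_{i,\wh\jmath}-\mu_i|\leq C|R_J|/|w_{i,J}|$. As $|w_{i,J}|\asymp e^{-\alpha_iJ}$, the result follows on taking logarithms.\qed

\subsection{\textbf{Proof of Theorem \ref{T2}}}

Since $\pi(\X)=g(\ov\F(\X))$, with $g$ nondecreasing and $\ov\F(\X)$ uniform, the expectation in \eqref{mod} is at most $\int_0^{\HH(B)}(1+Nag(s))^{-1}ds$. Therefore $a_N(B)\leq\omega_N(\HH(B))$. By \eqref{omega}, $\omega_N(u)/u$ is nonincreasing in $u$. As $p_j$ decreases, we get
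\[
\max_{j_0\leq j\leq J}a_N(B_j)/p_j\leq\omega_N(p_J)/p_J.
\]
Thus $J_N\geq J_N^*$ and $\varepsilon_{N,i}\leq\varepsilon_{N,i}^*$.

The estimates that follow are uniform over $\mathcal P_D$. For $\omega=\omega_N(1)$, splitting the integral in \eqref{mod} at $\omega/2$ gives $N\omega^2g(\omega/2)\leq2$. Hence
\[
|R_{J_N^*}|<\omega_N(1)=O\big(N^{-1/(D+2)}\big),
\]
and by \eqref{basic} $J_N\geq c\log N$ for some $c>0$ and all large $N$. Moreover, $m_n\leq m_N=o(\log N)$, and $n\to\infty$ in probability because $\E\pi(\X)\geq g(1/2)/2$. Fix an integer $k\geq1$ and put $J:=J_N-k-2d-1$. Then $j_0\leq m\leq J$ with probability tending to one.

By the minimality of $J_N$, there is a fixed $\zeta_1<1$ such that
\[
\frac{a_N(B_j)}{|R_j|}\leq\frac{|R_{J_N-1}|/p_{J_N-1}}{|R_j|/p_j}\leq\zeta_1^{J_N-1-j},\qquad j_0\leq j<J_N.
\]
Take $\Xi$ and $\Omega_M$ from Lemma \ref{PL}. Markov's inequality gives
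\[
\PP\big(|\wh p_j/\Xi-p_j|>\eta|R_j|\text{ for some }j_0\leq j\leq J_N-k;\ \Omega_M\big)\leq\frac{CM\zeta_1^{k-1}}{\eta(1-\zeta_1)}.
\]
So the assumptions of Theorem \ref{T1} hold outside an event of probability at most $e/M+C'M\zeta_1^k+o(1)$. When they hold,
\[
|\wh\alpha_i-\alpha_i|\leq Ce^{\alpha_iJ}|R_J|\leq C_k\,\varepsilon_{N,i}.
\]
It remains to choose $M$, and then $k$, large. The assertions on $\wh\gamma$ and $\wh\rho$ follow from the mean value theorem, since $\varepsilon_{N,1}\leq\dots\leq\varepsilon_{N,d}\to0$.\qed

\subsection{\textbf{Proof of Theorem \ref{T3}}}

In this proof, $c_i$, $\alpha_i$ and $p_j$ are those of $\HH_0$. Let $J=J_N^*$ in case $(i)$ and $J=J_N$ in case $(ii)$. In both cases $J\to\infty$. Put
\[
t:=e^{J+1},\qquad a:=|R_J|,\qquad b:=at^{\alpha_1},\qquad\ell(x):=\frac1{1+Na\pi(x)}.
\]
We begin by choosing a law $P$, with marginals $\F$ and $\HH_0$, under which
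\begin{equation}\label{ell}
\ov\ell(z):=\E[\ell(\X)\mid\Z=z]\geq c_0b,\qquad z>t,
\end{equation}
with $c_0>0$ independent of $N$.

In case $(i)$, put $u:=\ov\HH_0(t)$. Let the events $\{\Z>t\}$ and $\{\ov\F(\X)<u\}$ coincide, and let $\X$ and $\Z$ be independent given this event and given its complement. Since $a<\omega_N(p_J)$, we have $\int_0^{p_J}(1+Nag(s))^{-1}ds>a$. The integrand is nonincreasing, so for $z>t$
\[
\ov\ell(z)=\frac1u\int_0^u\frac{ds}{1+Nag(s)}\geq\frac a{\max(u,p_J)}\geq c_0b.
\]

In case $(ii)$, take $P=P_0$. By the definition of $J_N$, some $j\in[j_0,J]$ has $a_N(B_j)/p_j>a/p_J$. In particular $a_N(B_j)>a$. The function $\ell$ is nondecreasing, hence so is $\ov\ell$. Thus, for $z>t$,
\[
\ov\ell(z)\geq\E[\ell(\X)\mid\Z\in B_j]\geq a_N(B_j)/p_j>a/p_J\geq c_0b.
\]

Next we perturb the tail. Let $\kappa>0$ be a small constant and $\delta:=\kappa at^{\alpha_i}$. Note that $\delta\log t\to0$. Below, $C$ depends neither on $N$ nor on $\kappa$. Define
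\[
\ov\HH{}'(z):=\ov\HH_0(z)+c_iz^{-\alpha_i}\big\{(z/t)^\delta-1\big\}\ind(z>t).
\]
Then $d\HH'=(1+\phi)d\HH_0$, where $\int\phi\,d\HH_0=0$ and
\[
\phi(z)=\frac{c_iz^{-\alpha_i-1}}{h(z)}\big\{(\alpha_i-\delta)(z/t)^\delta-\alpha_i\big\}\ind(z>t).
\]
With $y=z/t>1$, the lower bound on $h$ gives $|\phi(z)|\leq C\kappa b(1+\log y)y^{\delta+\alpha_1-\alpha_i}$. If $i\geq2$, this is at most $C\kappa b$. If $i=1$, then $c_1>0$ and the expression in braces is at least $-\delta$. In either case,
\begin{equation}\label{phi}
\phi\geq-C\kappa b,\qquad
\int\phi^2d\HH_0\leq C\kappa^2ab\int_1^\infty(1+\log y)^2y^{2\delta+\alpha_1-2\alpha_i-1}dy\leq C\kappa^2ab.
\end{equation}
Now put
\[
dP':=(1+\psi)\,dP,\qquad\psi(x,z):=\phi(z)\ell(x)/\ov\ell(z).
\]
By \eqref{ell} and \eqref{phi}, $\psi\geq-1$ for small $\kappa$. Also $\E[\psi\mid\Z]=\phi(\Z)$, all expectations being under $P$. So $P'$ is a probability law with second marginal $\HH'$. Since $\ell\leq1$ and $N\pi\ell\leq1/a$,
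\begin{equation}\label{cost}
\E[\psi^2]\leq\int\frac{\phi^2}{\ov\ell}\,d\HH_0\leq C\kappa^2a\leq1,\qquad
N\E[\pi\psi^2]\leq\frac1a\int\frac{\phi^2}{\ov\ell}\,d\HH_0\leq C\kappa^2.
\end{equation}

We check that $P'$ belongs to the required class. The tail $\ov\HH{}'$ has the form \eqref{Cd}, with $(c_i,\alpha_i)$ replaced by $(c_it^{-\delta},\alpha_i-\delta)$ and the other parameters unchanged. Its remainder $R'$ equals $R$ on $[t,\infty)$. For $e^{j_0}\leq z<t$, \eqref{basic} and \eqref{potter} give
\[
|R'(z)-R(z)|=|c_i|z^{-\alpha_i}\big\{1-(z/t)^\delta\big\}\leq|c_i|\kappa a(t/z)^{\alpha_i}\log(t/z)\leq C\kappa|R(z)|.
\]
Hence $\HH'\in\mathcal H$ for small $\kappa$ and large $N$. In case $(i)$, $\ov\ell$ is constant on $(t,\infty)$ and conditional independence gives $\E[\psi\mid\X]=0$, so the first marginal of $P'$ is $\F$. In case $(ii)$, that marginal is continuous, and by \eqref{cost} and the Cauchy--Schwarz inequality $P'(\pi\leq y)\leq2P(\pi\leq y)^{1/2}$. Thus $(P',\G)\in\mathcal P_{2D}$, and we set $P_N:=P'$. In both cases $P'=P$ on $\{\Z\leq t\}$, so the two laws have the same level $J$. The relevant rate is $e^{\alpha_iJ}a$ under $P$ and is smaller under $P'$.

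Finally, we compare the two experiments. Each of the $N$ items yields either its triple or the outcome ``not recorded''. The chi-square divergence for one item is
\[
\E[\pi\psi^2]+\frac{(\E[\pi\psi])^2}{\E[1-\pi]},
\]
where the second term is absent if $\pi(\X)=1$ almost surely. We have $(\E[\pi\psi])^2\leq\ov\HH_0(t)\E[\pi\psi^2]$, and $\E[1-\pi]$ does not depend on $N$. So, for large $N$, the divergence for the $N$ items is at most $\exp(C\kappa^2)-1$. For small $\kappa$, the total variation distance is therefore at most $1/2$. Consequently, under $P$ or under $P'$, any estimator of $\alpha_i$ errs by at least $\delta/2\geq\kappa e^{\alpha_iJ}a/2$ with probability at least $1/4$.

Only one exponent has been changed. So the two values of $\gamma$ (for $i=1$), or of $\rho$ (for $i=2$), differ by an amount of order $\delta$, and the same argument applies to them.\qed

\subsection{\textbf{Proof of Theorem \ref{T4}}}

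We start with assertion $(i)$. Condition \eqref{overlap} holds on $\mathcal E(r,\theta)$ with a fixed $D$. By \eqref{hall}, there is a fixed $j_1$ such that $p_j\asymp e^{-\alpha j}$ and $\log(p_j/p_{j+1})=\alpha+O(p_j^r)$ for $j\geq j_1$. Put $u:=\delta_N(r,\theta)^{1/r}$. Let $\widetilde\jmath$ be the first $j\geq j_1$ with $\wh p_j\leq u$, and let $\widetilde\alpha:=\log(\wh p_{\widetilde\jmath}/\wh p_{\widetilde\jmath+1})$.

For fixed $A$, there are $O(\log N)$ indices $j\geq j_1$ with $e^{-\alpha j}\geq u/A$. For each of them $a_N(B_j)/p_j\leq\omega_N(p_j)/p_j=O(u^r)$, by \eqref{sigma} and \eqref{omega}. By Lemma \ref{PL}, on $\Omega_M$ and outside an event of vanishing probability, they all satisfy $1/2\leq\wh p_j/(\Xi p_j)\leq2$. If $A$ is large in terms of $M$, this forces $p_{\widetilde\jmath}\asymp u$, and confines $\widetilde\jmath$ and $\widetilde\jmath+1$ to a deterministic set of boundedly many of these indices. On that set $\wh p_j/(\Xi p_j)=1+O_\PP(u^r)$, again by Lemma \ref{PL}. Hence $\widetilde\alpha-\alpha=O_\PP(u^r)$, uniformly over the class.

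For assertion $(ii)$, put $t:=N^{1/((1+r)(1+\theta))}$ and $\delta:=\kappa t^{-r}=\kappa\delta_N(r,\theta)$, with $\kappa>0$ small. Let $\ov\HH_1(z):=1/z$ for $z\geq1$, and
\[
f(z):=\min\{1,(z/t)^{-\delta}\},\qquad v:=1-\int f\,d\HH_1=\frac\delta{(1+\delta)t}\leq\kappa N^{-1/(1+\theta)}.
\]

In the first model, $\Z$ has df $\HH_1$. Given $\Z=z$, the delay $\X$ is uniform on $(1,2)$ with probability $f(z)$, and uniform on $(3,4)$ otherwise. The rv $\Y$ takes the values $1$, $2$, $4$ with probabilities $1/2$, $1/2-v^\theta$, $v^\theta$. Then $g=v^\theta$ on $(0,v]$ and $g=1/2$ on $(v,1)$. This model is in $\mathcal E(r',\theta)$, with $\alpha=1$.

In the second model, $\Z$ has law $d\HH_2:=f\,d\HH_1/(1-v)$, and $\X$ is independent of $\Z$ and uniform on $(1,2)$. The masses of $\Y$ at $2$ and $4$ are those of the first model multiplied by $1-v$, and the rest is at $1$. Then $g=(1-v)/2\geq1/4$. For $z\geq t$ we have $\ov\HH_2(z)=cz^{-1-\delta}$, where $c:=t^\delta/((1+\delta)(1-v))\to1$. For $1\leq z<t$,
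\[
(1-v)\big|\ov\HH_2(z)-cz^{-1-\delta}\big|=\Big|\frac1z-v-\frac{(t/z)^\delta}{(1+\delta)z}\Big|\leq\frac{C\delta}z\Big(1+\log\frac tz\Big)\leq C'\kappa z^{-1-r}.
\]
Since $t^\delta\to1$, this model is in $\mathcal E(r,0)$, with $\alpha=1+\delta$, for small $\kappa$ and large $N$.

The two models give the same probability to every set of recorded triples with $X<2$. In the first, a triple with $X>2$ is recorded with probability $v^{1+\theta}$, and in the second never. The total variation distance between the two samples is thus at most $Nv^{1+\theta}\leq1/2$. We conclude as in the previous proof.\qed

\section{\textbf{Appendix}}

\noindent The stability of Prony's system is well known (see Batenkov and Yomdin, 2013). We prove the version we need, in which the amplitudes may have very different sizes.

\begin{lemma}\label{prony}
Let $\mathcal K$ be a compact subset of $\{\mu_1>\dots>\mu_d>0\}$. There are $\epsilon,C>0$ with the following property. Let $\mu\in\mathcal K$, let $w_1,\dots,w_d$ be nonzero, and let $y_l=\sum_iw_i\mu_i^l+\xi_l$, where $\|\xi\|:=\max_{0\leq l<2d}|\xi_l|\leq\epsilon\min_i|w_i|$. Then the system $y_l=\sum_iw_i'(\mu_i')^l$, $0\leq l<2d$, has exactly one solution with $\mu_1'>\dots>\mu_d'>0$ and all $w_i'\neq0$. It satisfies
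\[
|w_i'-w_i|+|w_i||\mu_i'-\mu_i|\leq C\|\xi\|.
\]
Moreover, if $\sum_{l=0}^{2d}b_lx^l=\prod_i(x-\mu_i)(x-\mu_i')$, then for any value of $\xi_{2d}$
\begin{equation}\label{defect}
y_{2d}-\sum_iw_i'(\mu_i')^{2d}=\sum_{l=0}^{2d}b_l\xi_l.
\end{equation}
\end{lemma}

\begin{proof}
The difference of two solutions is a combination of at most $2d$ distinct geometric sequences that vanishes at $2d$ consecutive integers. By Vandermonde's determinant all its coefficients vanish. This proves uniqueness, whatever the $y_l$ are.

Write $w_i'=w_i+u_i$, $\mu_i'=\mu_i+v_i/w_i$, $x=(u,v)$ and $w_*=\min_i|w_i|$. For $\|x\|\leq w_*$, Taylor's formula turns the system into $Vx+Q(x)=\xi$, where
\[
(Vx)_l=\sum_i\big(u_i\mu_i^l+v_il\mu_i^{l-1}\big),\qquad\|Q(x)\|\leq C_1\|x\|^2/w_*.
\]
The confluent Vandermonde matrix $V$ is invertible, and $\|V^{-1}\|\leq C_2$ on $\mathcal K$. For small $\epsilon$, the continuous map $x\mapsto V^{-1}(\xi-Q(x))$ sends the ball of radius $2C_2\|\xi\|$ into itself. By Brouwer's theorem it has a fixed point, which is a solution with the stated bound. For small $\epsilon$, its $\mu_i'$ are ordered and positive and its $w_i'$ are nonzero.

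Finally, the functional $(z_l)\mapsto\sum_lb_lz_l$ annihilates both exponential sums, and $b_{2d}=1$. Applying it to $y_l-\sum_iw_i'(\mu_i')^l$, which vanishes for $l<2d$, gives \eqref{defect}.
\end{proof}

The second lemma uses the reversed-time martingales of Keiding and Gill (1990). It does not require $1/\pi(\X)$ to be integrable.

\begin{lemma}\label{PL}
Assume that $\F$ is continuous and that \eqref{overlap} holds. For every $M\geq3$ there are a rv $\Xi$ and an event $\Omega_M$, on which $1/2\leq\Xi\leq M$, such that $\PP(\Omega_M^c)\leq e/M+o(1)$ as $N\to\infty$, and
\[
\E\big[|\HH_n(B)/\Xi-\HH(B)|;\,\Omega_M\big]\leq CM\,a_N(B)
\]
for every Borel set $B$ with $\HH(B)>0$. The constant $C$ depends only on $D$, and the $o(1)$ term only on $D$ and $M$.
\end{lemma}

\begin{proof}
Put $\mathbf T:=-\log\F(\X)$, $T_i:=-\log\F(X_i)$ and $U_i:=-\log\F(Y_i)$. Let $Q(t,B):=\PP(\Z\in B\mid\mathbf T=t)$ and $\varpi(t):=g(1-e^{-t})$. Then $\mathbf T$ is standard exponential, $\varpi$ is nondecreasing and $\pi(\X)=\varpi(\mathbf T)$.

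Given $n$ and the $Y_i$, the pairs $(T_i,Z_i)$ are independent, $T_i-U_i$ is standard exponential, and $Z_i$ has conditional law $Q(T_i,\cdot)$. We use the filtration which contains $n$ and the $Y_i$ at time $0$ and reveals $(T_i,Z_i)$ at time $T_i$. With $K(t):=\#\{i:U_i<t\leq T_i\}$, the process
\[
\mathcal M_B(t):=\#\{i:T_i\leq t,\ Z_i\in B\}-\int_0^tK(s)Q(s,B)\,ds
\]
is a square-integrable martingale whose predictable variation is the last integral. We write $\mathcal M$ when $B=(0,\infty)$. Almost surely $K(T_i)=nC_n(X_i)$. Unconditionally, $K(t)$ is binomial with $N$ trials and mean $\lambda(t):=Ne^{-t}\varpi(t)$. Hence
\begin{equation}\label{binom}
\PP(K(t)=0)\leq e^{-\lambda(t)},\qquad\E\Big[\frac{\ind(K(t)>0)}{K(t)}\Big]\leq\E\Big[\frac2{K(t)+1}\Big]\leq\frac2{\lambda(t)}.
\end{equation}

Let $L(t):=e^t\prod_{T_i\leq t}(1-1/K(T_i))$ and $U_*:=\min_iU_i$. Then
\[
dL(t)=L(t-)\ind(K(t)=0)\,dt-L(t-)\frac{\ind(K(t)>0)}{K(t)}\,d\mathcal M(t).
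\]
If $t>U_*$ and $K(t)=0$, then the last $T_i$ before $t$ has $K(T_i)=1$, so $L(t-)=0$. The drift therefore vanishes after $U_*$, and $L(t)e^{-\min(t,U_*)}$ is a nonnegative local martingale starting at $1$. The maximal inequality gives $\PP(\sup L>M,\ U_*\leq1)\leq e/M$. Now put
\[
V(t):=L(t-)\ind(L(t-)\leq M)\frac{\ind(K(t)>0)}{K(t)},\qquad W(t):=\int_0^tV\,d\mathcal M.
\]
The process $V$ is predictable, $VK\leq M$, and $\E[V^2K]\leq M^2\min(1,2/\lambda)$ by \eqref{binom}. On $\{\sup L\leq M\}$ we have $L(t)=e^{\min(t,U_*)}-W(t)$. We define
\[
\Xi:=L(1),\qquad\Omega_M:=\{U_*\leq1,\ \sup L\leq M,\ L(1)\geq1/2\}.
\]
Since $g(s)\geq(s/D)^D$, both $\PP(U_*>1)\leq e^{-\lambda(1)}$ and $\E[W(1)^2]\leq M^2\int_0^1\min(1,2/\lambda(t))dt$ tend to zero uniformly. This proves the bound on $\PP(\Omega_M^c)$.

On $\Omega_M$, the difference $\HH_n(B)-\Xi\,\HH(B)$ is the sum of
\[
I_1:=\int_0^\infty e^{-t}V(t)\,d\mathcal M_B(t)\qquad\text{and}\qquad I_2:=\int_0^\infty\Upsilon(t)e^{-t}Q(t,B)\,dt,
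\]
where $\Upsilon(t):=L(t-)\ind(K(t)>0)-L(1)$. Write $a=a_N(B)$ and $\pi=\pi(\X)$. Equation \eqref{mod} implies
\begin{equation}\label{three}
\PP(\Z\in B,\,Na\pi<1)\leq2a,\quad
\E\Big[\frac{\ind(\Z\in B,\,Na\pi\geq1)}{N\pi}\Big]\leq2a^2,\quad
\HH(B)\leq a+Na^2.
\end{equation}
We split $I_1$ according as $Na\varpi(t)<1$ or not. The first part has $L^1$-norm at most $2M\PP(\Z\in B,\,Na\pi<1)\leq4Ma$. The second part has second moment at most
\[
\int_{\{Na\varpi\geq1\}}e^{-2t}\frac{2M^2}{\lambda(t)}Q(t,B)\,dt\leq4M^2a^2.
\]
Thus $\E|I_1|\leq6Ma$.

For $I_2$, note that $K(t)>0$ implies $t>U_*$. So, on $\Omega_M$,
\[
|\Upsilon(t)|\leq\min\big\{M,\ M\ind(K(t)=0)+|W(t-)-W(1)|\big\}.
\]
By the monotonicity of $\varpi$, the integral $|\int_1^tds/\lambda(s)|$ is at most $e/\lambda(t)$ for $t\leq1$, and at most $1/(\varpi(1)\lambda(t))$ for $t>1$. Hence $\E[(W(t-)-W(1))^2]\leq CM^2/\lambda(t)$. Together with \eqref{binom}, this gives
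\[
\E\big[|I_2|;\Omega_M\big]\leq CM\,\E\big[\ind(\Z\in B)\min\{1,\lambda(\mathbf T)^{-1/2}\}\big].
\]
On $\{\mathbf T\leq1\}$ we have $\lambda(\mathbf T)\geq N\pi/e$. By the first two inequalities in \eqref{three} and the Cauchy--Schwarz inequality, this event contributes at most $Ca$ to the last expectation. On $\{\mathbf T>1\}$ we have $\lambda(\mathbf T)\geq N\varpi(1)e^{-\mathbf T}$. Since $e^{-\mathbf T}$ is uniform, $\E[\ind(\Z\in B)e^{\mathbf T/2}]\leq2\HH(B)^{1/2}$. So this event contributes at most $C\min\{\HH(B),(\HH(B)/N)^{1/2}\}$, which is $O(a)$ by the third inequality in \eqref{three}. Dividing by $\Xi\geq1/2$ completes the proof.
\end{proof}

\section*{\textbf{References}}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Bakushinskii, A.B., 1984. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. \textit{USSR Comput. Math. Math. Phys.} \textbf{24}, 181--182.
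\item Batenkov, D. and Yomdin, Y., 2013. On the accuracy of solving confluent Prony systems. \textit{SIAM J. Appl. Math.} \textbf{73}, 134--154.
\item Bauer, F. and Rei\ss, M., 2008. Regularization independent of the noise level: an analysis of quasi-optimality. \textit{Inverse Problems} \textbf{24}, 055009.
\item Benchaira, S., Meraghni, D. and Necir, A., 2016. Tail product-limit process for truncated data with application to extreme value index estimation. \textit{Extremes} \textbf{19}, 219--251.
\item Boucheron, S. and Thomas, M., 2015. Tail index estimation, concentration and adaptivity. \textit{Electron. J. Stat.} \textbf{9}, 2751--2792.
\item Cai, T.T. and Low, M.G., 2015. A framework for estimation of convex functions. \textit{Statist. Sinica} \textbf{25}, 423--456.
\item Carpentier, A. and Kim, A.K.H., 2015. Adaptive and minimax optimal estimation of the tail coefficient. \textit{Statist. Sinica} \textbf{25}, 1133--1144.
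\item Drees, H. and Kaufmann, E., 1998. Selecting the optimal sample fraction in univariate extreme value estimation. \textit{Stochastic Process. Appl.} \textbf{75}, 149--172.
\item Gardes, L. and Stupfler, G., 2015. Estimating extreme quantiles under random truncation. \textit{TEST} \textbf{24}, 207--227.
\item G\"urler, \"U., 1996. Bivariate estimation with right-truncated data. \textit{J. Amer. Statist. Assoc.} \textbf{91}, 1152--1165.
\item Hall, P. and Welsh, A.H., 1984. Best attainable rates of convergence for estimates of parameters of regular variation. \textit{Ann. Statist.} \textbf{12}, 1079--1084.
\item Hall, P. and Welsh, A.H., 1985. Adaptive estimates of parameters of regular variation. \textit{Ann. Statist.} \textbf{13}, 331--341.
\item Haouas, N., Necir, A. and Brahimi, B., 2016. Estimating the second-order parameter of regular variation and bias reduction in tail index estimation under random truncation. arXiv:1610.00094.
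\item Herbst, T., 1999. An application of randomly truncated data models in reserving IBNR claims. \textit{Insurance Math. Econom.} \textbf{25}, 123--131.
\item Hua, L. and Joe, H., 2011. Second order regular variation and conditional tail expectation of multiple risks. \textit{Insurance Math. Econom.} \textbf{49}, 537--546.
\item Keiding, N. and Gill, R.D., 1990. Random truncation models and Markov processes. \textit{Ann. Statist.} \textbf{18}, 582--602.
\item Khan, S. and Tamer, E., 2010. Irregular identification, support conditions, and inverse weight estimation. \textit{Econometrica} \textbf{78}, 2021--2042.
\item Lederer, J., Sabourin, A. and Taheri, M., 2025. Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.
\item Liu, H. and Gao, C., 2019. Density estimation with contamination: minimax rates and theory of adaptation. \textit{Electron. J. Stat.} \textbf{13}, 3613--3653.
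\item Lynden-Bell, D., 1971. A method of allowing for known observational selection in small samples applied to 3CR quasars. \textit{Monthly Notices Roy. Astronom. Soc.} \textbf{155}, 95--118.
\item Ma, X. and Wang, J., 2020. Robust inference using inverse probability weighting. \textit{J. Amer. Statist. Assoc.} \textbf{115}, 1851--1860.
\item Mancer, S., Necir, A. and Benchaira, S., 2021. Semiparametric tail-index estimation for randomly right-truncated heavy-tailed data. arXiv:2106.01004.
\item Reiss, R.D. and Thomas, M., 2007. \textit{Statistical Analysis of Extreme Values}, 3rd ed. Birkh\"auser, Basel.
\item Stepleman, R.S. and Winarsky, N.D., 1979. Adaptive numerical differentiation. \textit{Math. Comp.} \textbf{33}, 1257--1264.
\item Woodroofe, M., 1985. Estimating a distribution function with truncated data. \textit{Ann. Statist.} \textbf{13}, 163--177.
\item Worms, J. and Worms, R., 2016. A Lynden-Bell integral estimator for extremes of randomly truncated data. \textit{Statist. Probab. Lett.} \textbf{109}, 106--117.
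\item Zhou, Z., 2026. Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
\end{list}}

\end{document}
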